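# Consensus Tracking of Arbitrary Classes of Bounded Reference States under Binary-valued Communication: The Worst-case Cost of a Network Is Its Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately integrator agents can follow a leader when each link only reports whether a state, corrupted by known Gaussian noise, lies below a fixed threshold. The reference state may belong to any class of uniformly bounded sequences. The topology may be any directed graph with a spanning tree rooted at the leader. Performance is the mean square error accumulated over $T$ steps by the worst follower. Let $N(\delta)$ be the Euclidean covering number of the class, $D$ the depth of the network, and $m$ the number of followers that observe the leader. Two cases are treated. (1) The topology is unknown. A deterministic algorithm is given whose error bound is polynomial in a hitting time of the graph. (2) The topology is known and the followers share a random seed. An algorithm with bounded states has error at most $C\inf_\delta\{\delta^2+D\log N(\delta)\}$, while every protocol has worst-case error at least $c\inf_\delta\{\delta^2+m^{-1}\log N(\delta)\}$. The constants do not depend on the class, the horizon or the network. Hence the optimal order in $T$ is determined for every class on every fixed network, and a network is never worse than a single link by more than a factor of order $D$. On every network, some class attains this factor when $T\ge D$.

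## I. Introduction

In a leader-following multi-agent system (MAS), most agents never observe the leader. They learn its motion from neighbors that are themselves trying to follow it. The attainable accuracy therefore depends both on how complicated the motion is and on how far the information has to travel.

Consensus with noisy one-bit links is studied in [2], [3]. In [1], Wang, Qiu, Lu and Zhao introduced a time-varying leader into this setting and treated two classes of reference states, under conditions on the gains. For convergent references, the tracking error tends to zero. For bounded references, they obtained an error bound that does not decay, even for the sinusoid in their simulation. Their work raises a general question: given any class of references, what is the least tracking error, and how much of it is due to the network?

For a single observer, cumulative prediction error is known to be governed by metric entropy [4], [5]. In [6], Mourtada gave a characterization up to constants for every subset of the Gaussian sequence model. Using such an estimator at each hop, however, multiplies the error bound by a constant per hop, which gives a bound exponential in the depth. Error amplification in large networks is analyzed in [7], [8] for linear controllers.

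Coding can prevent errors from accumulating over noisy links, as shown by Rajagopalan and Schulman [9] and by Ling and Scarlett [10]. In those works the source encodes a given message and transmission is free. Here the leader encodes nothing, and a follower can signal only by leaving the trajectory that it should follow, as in Witsenhausen's problem [11]. To our knowledge, no earlier bound covers arbitrary reference classes with the optimal worst-case dependence on the network.

The contributions are the following. All of them concern bounded references, known Gaussian noise and cumulative mean square error.

1. A deterministic algorithm is given that needs no knowledge of the topology. It competes with any countable dictionary of trajectories, and it amplifies the mismatch between the reference and the dictionary only by a constant that is independent of the network (Theorem 1).
2. With a known shortest-path tree and a shared seed, each nat needed to describe the reference costs only $O(D)$ tracking error (Theorem 2). This is the main result. Together with a lower bound for all protocols, it gives the optimal order in $T$ for every class on every fixed network (Theorem 3).
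3. For $T\ge D$, the factor $D$ cannot be improved on any network (Theorem 4). On a directed chain and for long horizons, a single step at an unknown time already costs order $D\log T$ (Proposition 1).

Section II formulates the problem. Sections III and IV treat unknown and known topologies. Section V gives examples, and Section VI concludes. The lemmas are proved in the appendices.

## II. Problem Formulation

Consider $n$ followers
$$x_i(k+1)=x_i(k)+u_i(k),\qquad i=1,\dots,n,$$
and a leader, agent $n+1$, whose state $r(k)=x_{n+1}(k)$ is an unknown deterministic sequence. At each time $k\ge1$, follower $i$ receives from each neighbor $j\in\mathcal N_i$ the bit
$$S_{ij}(k)=I_{\{x_j(k)+\xi_{ij}(k)\le B_{ij}\}}.\tag{1}$$

**Assumption 1.** Every follower can be reached from the leader along a directed path.

**Assumption 2.** The noises $\xi_{ij}(k)$ are independent $N(0,\sigma^2)$ variables with known distribution function $F$, where $\sigma>0$. The thresholds are known and satisfy $|B_{ij}|\le B$.

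**Assumption 3.** The reference lies in $\mathcal X=[-W,W]^{\mathbb N}$ for a known $W>0$.

The depth $D$ is the largest distance from the leader to a follower, and $m$ is the number of followers that observe the leader. The letters $c,C$ denote positive constants that depend only on $W,B,\sigma$, and $\asymp$ means equality up to such constants. Write $\|a\|_T^2=\sum_{k=1}^Ta(k)^2$.

A *protocol* chooses $x_i(k)$, through $u_i(k-1)$, as a function of the bits received by follower $i$ before time $k$ and of a common random seed. The seed is independent of the noises. For a nonempty class $\mathcal R\subset\mathcal X$, the objective is to determine
$$J_T(\mathcal R)=\inf_{\text{protocols}}\ \sup_{r\in\mathcal R}\ \max_{i\le n}E\|x_i-r\|_T^2 .$$
Let $J_T^0(\mathcal R)$ be the same quantity for a network with one follower.

Let $N(\delta)$ be the least number of closed $\|\cdot\|_T$-balls of radius $\delta$, centered in $\mathcal X$, that cover $\mathcal R$. Define
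$$\mathcal E_T(\lambda)=\inf_{\delta>0}\{\delta^2+\lambda\log N(\delta)\}.$$

A *dictionary* is a countable set $\mathcal D\subset\mathcal X$ with a positive probability vector $\pi$. The description length of $g\in\mathcal D$ is $L(g)=1+\log(1/\pi(g))$.

**Remark 1.** The dynamics and the sensors are those of [1]. The criterion is the accumulated error rather than the error at a single time, because a general reference may change unpredictably at any given time.

## III. The topology is unknown

Let $\beta=(B+W)/\sigma^2$, $f_B=F'(B+W)$ and
$$\Psi(u)=\cosh(\beta u)-1 .$$
For $|u|\le2W$ we have $\Psi(u)\asymp u^2$. Fix a constant $\kappa$ such that $|\Psi'(u)|\le\kappa f_B$ and $\Psi'(u)^2\le\kappa f_B^2\Psi(u)$ on this range.

Follower $i$ runs the following multiplicative weight algorithm (MWA).

1. *Start:* Choose a probability measure $w_1$ on a set of candidates. Candidate $a$ has a gain $\eta_a\in(0,1/(2\kappa)]$. Before each time $k$ it proposes a value $g_a(k)\in[-W,W]$, which may depend on the follower's information.
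2. *Estimation:* Compute
$$\hat x_i(k)=\frac1{2\beta}\log\frac{\int\eta_ae^{\beta g_a(k)}\,dw_k(a)}{\int\eta_ae^{-\beta g_a(k)}\,dw_k(a)}\in[-W,W].\tag{2}$$
3. *Observation:* Receive the bits (1) and form
$$\nu_i(k)=\frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i}\frac{F(B_{ij}-\hat x_i(k))-S_{ij}(k)}{F'(B_{ij}-\hat x_i(k))}.$$
4. *Update:* Set
$$dw_{k+1}(a)=\big[1+\eta_a\Psi'(g_a(k)-\hat x_i(k))\,\nu_i(k)\big]\,dw_k(a).\tag{3}$$

Steps 3 and 4 may be restricted to a set of *update times* that is independent of the noises. The weights are unchanged at other times.

**Lemma 1.** Under Assumption 2, suppose that the neighbors' states lie in $[-W,W]$ at the update times. Fix $g\in\mathcal X$, a gain $\eta$ and a horizon $T$, and let
$$\Lambda=-\log w_1\{a:\eta_a=\eta,\ g_a(k)=g(k)\text{ for all }k\le T\}.$$
Then, with sums over the update times $k\le T$,
$$(1-\kappa\eta)\,E\sum_k\Psi(\hat x_i(k)-g(k))\le\frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i}E\sum_k\Psi(x_j(k)-g(k))+\frac{E\Lambda}\eta .\tag{4}$$

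The proof is in Appendix A.

**Remark 2.** Update (3) is the second-order product rule of [12], [13], and the mixture over gains used below follows [14]. The function $\Psi$ is chosen so that the neighbors' errors enter (4) with coefficient exactly one, even when the thresholds differ.

**Theorem 1.** Let Assumptions 1–3 hold and let $(\mathcal D,\pi)$ be a dictionary. Let every follower apply $x_i=\hat x_i$, with candidates $(g,l)\in\mathcal D\times\{1,2,\dots\}$ of proposal $g$, weight $\pi(g)/(l(l+1))$ and gain $2^{-l}/\kappa$. Let $\tau$ be the largest expected time to reach the leader for the walk that moves from a follower to a uniformly chosen neighbor. Then for all $r\in\mathcal X$, $g\in\mathcal D$, $T$ and $i$,
$$E\|x_i-r\|_T^2\le C\big\{\|r-g\|_T^2+\tau^2\big(L(g)+\log\log4\tau\big)\big\}.$$

*Proof.* Let $V_i=E\sum_{k\le T}\Psi(x_i(k)-g(k))$ and $V^*=\max_{i\le n}V_i$. Choose $l$ with $2\tau\le2^l<4\tau$. Lemma 1 gives
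$$V_i\le\frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i}V_j+b,\qquad b=\frac{V^*}{2\tau}+4\kappa\tau\log\frac{l(l+1)}{\pi(g)}.$$
Iterating along the walk until it reaches the leader gives $V^*\le V_{n+1}+\tau b$. Hence $V^*\le2V_{n+1}+8\kappa\tau^2\log(l(l+1)/\pi(g))$. The theorem follows from $\Psi(u)\asymp u^2$ and the triangle inequality. ∎

## IV. The topology is known

Fix a shortest-path tree rooted at the leader. Each follower knows $D$ and its own depth, and listens only to its predecessor in this tree. Then $\tau=D$, so Theorem 1 charges about $D^2$ per nat. This section reduces the charge to $D$. Theorem 1 covers $D=1$, so assume $D\ge2$.

A follower at depth one describes its estimate of the leader by occasional messages, which are relayed through the agents' states. The MWA then has to learn only the relay errors. These will need a fraction $O(1/D)$ of the original description length.

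The first lemma provides the messages.

**Lemma 2.** For every dictionary, the seed defines a rooted tree of *messages* with the following properties.

(a) Each message $v$ has a trajectory $z_v\in\mathcal X$ and an integer time $t_v$. The root has time $0$, times increase strictly along edges, and finitely many messages have time below any given bound.

(b) Each non-root message has an integer length $\ell_v\ge1$. The children of any message satisfy $\sum e^{-\ell_v}\le1/2$.

(c) Each $y\in\mathcal X$ selects a path from the root. Whether $v$ is selected depends only on the seed and $y(1),\dots,y(t_v)$.

(d) Let $\tilde z(k)=z_v(k)$, where $v$ is the last selected message with $t_v<k$. Let $H$ be one plus the total length of the selected messages with $t_v\le T$. Then for all $y\in\mathcal X$, $g\in\mathcal D$ and $T$,
$$E\big[\|\tilde z-y\|_T^2+DH\big]\le C\big\{\|y-g\|_T^2+DL(g)\big\}.\tag{5}$$

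The proof is in Appendix B.

**Remark 3.** Lemma 2 gives a causal source code [15] whose lengths also pay for the transmission times. Bounds with an additive loss per time step, such as that of [16], do not suffice here, since the right side of (5) may be far smaller than $T$.

For a proper descendant $v$ of $u$, let $\ell(u,v)$ be the total length of the path from $u$ (excluded) to $v$. By (b),
$$\sum_{v}e^{-\ell(u,v)}\le1.\tag{6}$$
Call the root *major*. For any other message $v$, let $v^-$ be its nearest major proper ancestor and let $h_v=\ell(v^-,v)$. Call $v$ major if $h_v>\frac12\log D$, and *minor* otherwise. By (6), at most $\sqrt D$ minor messages have the same $v^-$. Number them $c(v)=1,2,\dots$.

To *send* the bit 1 or 0 means to move to $-A$ or $A$ respectively, where $A=B+3\sigma$. The bit is received correctly unless $|\xi|\ge3\sigma$. This event is called a *fault* and has probability below $1/96$. Let $b$ be the least integer with $2^b\ge3\log_2D$, and let $p=3^b\le C\sqrt D$.

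The relay and correction algorithm (RCA) has six steps. All ties are resolved by a fixed ordering of the messages.

1. *Start:* Divide time into rounds of three steps. In each round, the seed assigns the roles *tracking*, *signature* and *polling* to these steps by an independent uniform permutation.

   Each non-root message $v$ has a window $I_v$ of consecutive rounds. It starts as early as allowed after $t_v$ and after the window of its parent. The root's window ends at time $0$.
   - For major $v$, the window consists of $3D$ slots of $256h_v$ rounds each. The seed gives $v$ an independent fair signature bit for each round of $I_v$.
   - For minor $v$, the window has $4D+p$ rounds and must start at a round congruent to $p\,c(v)$ modulo $p\lfloor\sqrt D\rfloor$.

2. *Description:* A follower at depth one computes the estimate $y$ of Theorem 1 from the leader's bits alone. The messages selected by $y$ are called *true* in that follower's subtree, and the others *false*. This follower *accepts* exactly the true messages, and it is *locked* on each true major message throughout its window. For all followers, acceptance takes effect at the end of the window.

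3. *Relay of major messages:* Every deeper follower keeps a counter for each major $v$, with value $0$ for the root. At the start of $I_v$, the counter equals the final counter of $v^-$ plus $h_v$. A slot is *matched* if at least $3/4$ of the bits received in its signature steps agree with the signature of $v$. After each matched slot the counter decreases by $h_v$, but not below $0$. Once it is $0$, the follower is locked on $v$ for the rest of $I_v$ and accepts $v$. In a signature step, a follower that is locked on some message sends the signature bit of one such message.

4. *Relay of minor messages:* The *anchor* of a follower is its most recently accepted major message, initially the root. In the polling steps of $I_v$, the followers run the majority scheme of [10], but each sends only while its anchor is $v^-$.
   - The follower at depth one sends $p$ copies of the indicator that $v$ is true.
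   - At depth $j\ge2$, let $l\le b$ be the largest integer with $4^l\mid j-1$. The follower splits the $p$ incoming bits into blocks of size $3^l$. It replaces every bit of a block by the iterated majority-of-three of that block, and sends the result with a delay of $3^l$ rounds. It accepts $v$ if the iterated majority of all $p$ bits is 1.

   The delays add up to at most $\sum_l3^lD/4^l=4D$, so the scheme fits in $I_v$. By the congruence in step 1, transmissions for one anchor never overlap.

5. *Estimation:* Let $z(k)=z_v(k)$, where $v$ is the last true message whose window ended before the round containing $k$. At depth one, set $\hat x_i=z$.

   Every deeper follower runs the MWA with gain $1/(2\kappa D)$ and updates only at tracking steps. All three estimates of a round use the weights held at its start. The candidates are the sets $O$ of non-root messages. Under $w_1$, each $v$ belongs to $O$ independently with probability $e^{-\ell_v}/D$.

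   Candidate $O$ starts at the root and proposes $z_u(k)$ while it is at $u$. When the window of a child $v$ of $u$ ends, it moves to $v$ if exactly one of the statements "the follower accepts $v$" and "$v\in O$" holds. Thus $O$ is a guess of which decisions were wrong.

6. *Control:* A follower applies $x_i(k)=\hat x_i(k)$ whenever it is not sending a bit.

Fix $T$ and regard all messages with $t_v>T$ as false. This does not change the states up to time $T$. A child $v$ of a true message $u$ is *relevant* if $u$ has no true child, or if $I_v$ ends no later than the window of that true child. Let $\mathcal M_i$ be the set of relevant messages that follower $i$ misjudges, that is, accepts though false or does not accept though true.

**Lemma 3.** Under Assumption 2, and conditionally on the message tree and the true path, every follower $i$ sends at most $CDH$ bits in expectation, and
$$E\sum_{v\in\mathcal M_i}(\ell_v+\log D)\le\frac{CH}D .$$

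The proof is in Appendix C.

**Theorem 2 (Linear dependence on depth).** Under Assumptions 1–3, for every dictionary, the RCA keeps $|x_i(k)|\le\max\{W,B+3\sigma\}$ and satisfies
$$E\|x_i-r\|_T^2\le C\big\{\|r-g\|_T^2+D\,L(g)\big\}$$
for all $r\in\mathcal X$, $g\in\mathcal D$, $T\ge1$ and $i\le n$.

*Proof.* Label the followers on the path from the leader to $i$ by their depths $1,\dots,d$. Condition on $y$, the message tree and the true path, so that $z$ is deterministic.

If $z(k)\ne\tilde z(k)$, then the first true message $v$ whose window has not ended satisfies $t_v<k$. So $k$ lies in $I_v$, or in the wait that precedes $I_v$ once both $t_v$ and the parent's window have passed. This period has at most $CDh_v$ steps for major $v$ and at most $CD$ steps for minor $v$. The values $h_v$ of the true major messages sum to at most $H$, and there are at most $H$ true messages. Hence
$$\|z-\tilde z\|_T^2\le CDH.\tag{7}$$

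For follower $j\ge2$, every candidate whose relevant elements are exactly $\mathcal M_j$ walks along the true path, and so proposes $z$. Using $-\log(1-q)\le2q$ for $q\le1/2$ and Lemma 2(b), the quantity $\Lambda$ of Lemma 1 for the trajectory $z$ satisfies
$$\Lambda_j\le\sum_{v\in\mathcal M_j}(\ell_v+\log D)+\frac HD .$$
Thus $E\Lambda_j\le CH/D$ by Lemma 3.

Let $V_j$ be the expected sum of $\Psi(\hat x_j(k)-z(k))$ over the tracking steps $k\le T$. No bits are sent at these steps, so Lemma 1 gives
$$V_1=0,\qquad\Big(1-\frac1{2D}\Big)V_j\le V_{j-1}+CH .$$
Since $(1-1/(2D))^{-D}\le2$, we get $V_d\le CDH$. The estimates of a round are independent of its role assignment, so the expected sum over all steps equals $3V_d$. Each step spent sending costs at most $(A+W)^2$. By Lemma 3,
$$E\|x_i-z\|_T^2\le CDH.\tag{8}$$

Now remove the conditioning. The sequence $y$ is independent of the seed, so (5) applies to it. With (7) and (8) this gives
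$$E\|x_i-y\|_T^2\le C\{E\|y-g\|_T^2+DL(g)\}.$$
Theorem 1 with $\tau=1$ gives $E\|y-r\|_T^2\le C\{\|r-g\|_T^2+L(g)\}$. The triangle inequality completes the proof. ∎

**Theorem 3 (Optimal error).** Under Assumptions 1–3, for every class $\mathcal R$ and every $T$,
$$c\,\mathcal E_T(1/m)\le J_T(\mathcal R)\le C\,\mathcal E_T(D).$$
In particular, $J_T^0\asymp\mathcal E_T(1)$ and $cJ_T^0/m\le J_T\le CDJ_T^0$.

*Proof.* For the upper bound, apply Theorem 2 to the centers of a minimal $\delta$-cover, with uniform weights. If $N(\delta)\ge2$, then $L(g)\le3\log N(\delta)$. If $N(\delta)=1$, all followers simply follow the center.

The lower bound uses the divergence method of [4], [5]. Suppose that a protocol has worst-case error at most $J>0$. Let $\bar x$ be the state of one follower, clipped to $[-W,W]$. Let $P_r$ be the joint law of the seed, the noises on links between followers, and the bits on the leader's $m$ links. Let $Q$ be the law obtained when these bits are generated at time $k$ from $\bar x(k)$ in place of $r(k)$. Then $Q$ does not depend on $r$.

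The probabilities of these bits are Lipschitz in the state and bounded away from 0 and 1. The chain rule therefore gives
$$\mathrm{KL}(P_r\|Q)\le Cm\,E_r\|\bar x-r\|_T^2\le CmJ .$$

Take a maximal subset of $\mathcal R$ with pairwise distances above $6\sqrt J$. Its size $M$ is at least $N(6\sqrt J)$. For $r$ in this subset, the events $\{\|\bar x-r\|_T\le3\sqrt J\}$ are disjoint and have $P_r$-probability at least $8/9$. One of them has $Q$-probability at most $1/M$. The binary entropy of $8/9$ is below $0.35$, so for $M\ge2$ data processing gives
$$CmJ\ge\tfrac89\log M-0.35\ge\tfrac13\log M .$$
Hence $\mathcal E_T(1/m)\le36J+m^{-1}\log M\le CJ$, which also holds for $M=1$.

The last claims follow from $\mathcal E_T(1/m)\ge\mathcal E_T(1)/m$ and $\mathcal E_T(D)\le D\mathcal E_T(1)$. ∎

**Theorem 4 (Sharpness on every network).** Under Assumptions 1–3, for every integer $1\le s\le T/D$ there is a class with $J_T\asymp\mathcal E_T(D)\asymp Ds$ and $J_T^0\asymp s$. Consequently, for $T\ge D$,
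$$\sup_{\mathcal R:\,J_T^0(\mathcal R)>0}\frac{J_T(\mathcal R)}{J_T^0(\mathcal R)}\asymp D .$$

*Proof.* Take the $2^s$ references that are constant, with value $W$ or $-W$, on each of the first $s$ blocks of $D$ steps, and zero afterwards. Then $\mathcal E_T(\lambda)\le\lambda s\log2$.

The state at time $k$ of a follower at distance $D$ depends on the reference only through $r(1),\dots,r(k-D)$. If the signs are independent and uniform, this state is independent of the current sign. Hence $J_T\ge W^2Ds$. Theorem 3 gives the remaining inequalities. ∎

**Remark 4.** Theorem 4 concerns the worst class. For a particular class, the error may grow more slowly in $D$ than $\mathcal E_T(D)$ does. The algorithms are not computationally efficient in general.

## V. Examples

### A. The reference state is a sinusoid

Let $\mathcal R$ consist of all sequences $a\sin(\omega k+\varphi)$ with $|a|\le W$. For $W\ge10$ it contains the bounded reference simulated in [1].

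A grid of mesh $T^{-2}$ in the three parameters covers $\mathcal R$ within distance $C$ by $CT^6$ points. The sequences $W\sin(2\pi jk/T)$, $1\le j<T/2$, are at mutual distance $W\sqrt T$. For $T\ge5$, Theorem 3 gives
$$c\,m^{-1}\log T\le J_T\le CD\log T .$$
If the $T$-th grid is given total weight $1/(T(T+1))$ in Theorem 2, one protocol attains the upper bound for all $T\ge5$. Its time-averaged error is $O(D\log T/T)$, whereas the bound in [1] is a constant.

### B. The reference state is a step

**Proposition 1.** Under Assumption 2, consider a directed chain of $D$ followers and the class of references $r_t(k)=WI_{\{k>t\}}$, $0\le t\le T$. If $T\ge C$ and $D\le T^{1/8}$, then $J_T\asymp D\log T$.

The proof is in Appendix D. If followers could read each other's states exactly, copying the predecessor would give error $O(D+\log T)$. So the product of depth and entropy is not explained by propagation delay alone.

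## VI. Conclusions

For bounded references and known Gaussian noise, metric entropy determines the optimal cumulative tracking error on every fixed network with a leader-rooted spanning tree. With a known topology and a shared seed, the largest loss relative to a single link is of the order of the depth, once the horizon is at least the depth. It remains open whether this order can be attained without a shared seed or without knowledge of the topology.

## Appendix A. Proof of Lemma 1

By (2), $\int\eta_a\Psi'(g_a(k)-\hat x_i(k))\,dw_k=0$. Since $|\nu_i|\le1/f_B$, the factor in (3) lies in $[1/2,3/2]$. Thus every $w_k$ is a probability measure.

Put $\zeta_k=\Psi'(g(k)-\hat x_i(k))\nu_i(k)$. The set defining $\Lambda$ has final weight $e^{-\Lambda}\prod_k(1+\eta\zeta_k)\le1$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, on every sample path
$$\sum_k\zeta_k\le\frac\Lambda\eta+\kappa\eta\sum_k\Psi(\hat x_i(k)-g(k)).\tag{9}$$

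For one link, let $G(x)=-F(B_{ij}-x)$. On $[-W,W]$ we have $G'>0$ and $|G''/G'|\le\beta$. Also $\Psi''\ge\beta|\Psi'|$. Hence $\Psi'(x-g(k))/G'(x)$ increases in $x$, which means that $\Psi(x-g(k))$ is a convex function of $G(x)$. Omitting $k$, we obtain
$$\Psi(x_j-g)\ge\Psi(\hat x_i-g)+\Psi'(\hat x_i-g)\,\frac{G(x_j)-G(\hat x_i)}{G'(\hat x_i)}.$$
The last fraction is the conditional mean, given the past, of the $j$-th term of $\nu_i(k)$. Since $\Psi'$ is odd,
$$E[\zeta_k\mid\text{past}]\ge\Psi(\hat x_i-g)-\frac1{|\mathcal N_i|}\sum_j\Psi(x_j-g).$$
Taking expectations in (9) gives (4). ∎

## Appendix B. Proof of Lemma 2

Each message also carries a positive probability vector on $\mathcal D$, equal to $\pi$ at the root. Consider a message with time $s$ and vector $w$. Put
$$|a|_t^2=\frac1{4W^2D}\sum_{k=s+1}^ta(k)^2 .$$
Distances between elements of $\mathcal X$ in this seminorm grow by at most 1 per step.

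*The trajectory.* Let $\theta\in[s,\infty]$ be the supremum of the times $t$ for which some $z\in\mathcal X$ satisfies
$$w\{g:|g-z|_t\le1\}\ge3/4 .$$
The sets of such $z$ are compact and nested, so some $z$ works for all finite $t\le\theta$. The lexicographically first one is the trajectory of the message.

*Checkpoints.* For $l\ge0$ let $\rho_l=8^l$, and let $d_l(g)$ be the first time $t$ with $|g-z|_t>\rho_l$. Choose $K_l\subset(s,\theta]$ with at most $4^{\rho_l^2}$ elements such that
$$w\{g:d_l(g)\in I\}\le4^{-\rho_l^2}\quad\text{for every finite interval }I\subset(s,\theta]\setminus K_l.\tag{10}$$
For $l=0$, take $K_0=\emptyset$, which works by the choice of $z$. For $l\ge1$, scan forward and place a point whenever the mass accumulated since the previous point exceeds $4^{-\rho_l^2}$.

*Children.* There are two types.

- Type A. For each $l\ge0$ and each finite $t\ge\rho_l$ in $\{\theta+1\}\cup K_1\cup\dots\cup K_{l+1}$, there is a child $(l,t)$ of time $t$ and length $100\rho_l^2$. Let $t'$ be the last element of $K_l\cup\{s\}$ before $t$, and let $U=\{g:t'<d_l(g)<t\}$. The child's vector is $w'=\frac12w+\frac12w(\cdot\mid U)$, or $w$ if $U$ is empty.
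- Type B. If $\theta<\infty$, there are two children $\chi=\pm1$ of time $t=\theta+1$ and length 2. They use a random Fourier feature [17]. Draw fresh standard normal variables $\Gamma_k$ and a uniform phase $\varphi$, and put
$$\phi(g)=\cos\Big(\varphi+\frac1{2W\sqrt D}\sum_{k=s+1}^t\Gamma_kg(k)\Big),\qquad\bar\phi=\sum_gw(g)\phi(g).$$
The child's vector is $w'(g)=w(g)\big[1+\chi(\phi(g)-\bar\phi)/200\big]$.

Property (a) is clear. Property (b) holds because $2e^{-2}+\sum_l2\cdot4^{64\rho_l^2}e^{-100\rho_l^2}<1/2$.

*Selection.* Let $t$ be the first time such that, for some $l'\ge1$, we have $t\in K_{l'}$ and $|y-z|_t\ge\rho_{l'}/2$. If there is none, let $t=\theta+1$. If $t=\infty$, the path ends. Otherwise put $\Delta=|y-z|_{t-1}$ and select a child as follows. This rule satisfies (c).

*Case A: $\Delta>3/2$.* Select $(l,t)$, where $l$ is the largest index with $\Delta>3\rho_l/2$. This child exists. Indeed $\rho_l<\Delta\le t$, and a stop caused by $l'$ gives $\Delta\ge4\rho_{l'-1}-1>3\rho_{l'-1}/2$, so that $l'\le l+1$.

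Suppose that $|y-g|_{t-1}\le\rho_l/2$. Then $|g-z|_{t-1}>\rho_l$. Also $|g-z|_{t'}\le\rho_l$, because either $t'=s$ or no stop occurred at $t'\in K_l$. So $g\in U$, and (10) gives $w'(g)/w(g)\ge2^{\rho_l^2}$. For any other $g$ the ratio is at least $1/2$. In both cases,
$$\log\frac{w'(g)}{w(g)}\ge\big(\rho_l^2-8|y-g|_{t-1}^2\big)\log2 .\tag{11}$$
Moreover, $|y-z|_t\le12\rho_l+1$.

*Case B: $\Delta\le3/2$.* A stop at a checkpoint forces $\Delta\ge3$, so $t=\theta+1$. Select $\chi$ at random with conditional mean $\phi(y)$. Then $E[\chi\phi(g)]=\frac12e^{-|g-y|_t^2/2}$ for each $g$.

By the definition of $\theta$, more than $1/4$ of the mass of $w$ is at distance above 1 from $y$. Thus
$$E[\chi\bar\phi]\le\tfrac12\big(1-\tfrac14(1-e^{-1/2})\big)\le\tfrac12(1-0.098).$$
Using $\log(1+u)\ge u-u^2$,
$$E\log\frac{w'(g)}{w(g)}\ge\frac{0.098-|y-g|_t^2/2}{400}-10^{-4}\ge10^{-4}-|y-g|_t^2 .\tag{12}$$
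Moreover, $|y-z|_t\le5/2$.

*Summation.* The time $t$ and the case are determined by $y$ and the current message before its fresh variables are drawn. By (11) and (12), the selected child $v$ satisfies
$$|y-z|_t^2+\ell_v\le C\Big(E\Big[\log\frac{w'(g)}{w(g)}\,\Big|\,\text{path so far}\Big]+8|y-g|_t^2\Big).$$
Sum this over the stops up to time $T$.

On the remaining interval $(s,T]$ there is no stop, so $T\le\theta$. Either $|y-z|_T\le3/2$, or the proof of (11) with $t=T+1$ bounds $|y-z|_T^2$ in the same way, using one more vector $w'$ and $|y-g|_T^2$.

The logarithms telescope to at most $\log(1/\pi(g))$. Taking expectations and multiplying by $4W^2D$ gives (5). ∎

## Appendix C. Proof of Lemma 3

Consider the chain of followers $1,\dots,d$ leading to $i$, labeled by depth. Let $\mathcal Z$ be the set of false major messages accepted by at least one of them. Call a true major message *missed* if at least one of them does not accept it. Give each slot of $v$ the weight $h_v$. Note that $D\le e^{2h_v}$ for every non-root major $v$.

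*Step 1: false acceptances.* Call a slot of a false major message $v'$ *lucky* if some follower $j$ matches it although none of $1,\dots,j-1$ is locked on $v'$ at its start. The bits received by such a follower during the slot are independent of the slot's signature. By Hoeffding's inequality, the slot is lucky with probability at most $De^{-32h_{v'}}$, given all earlier rounds.

Let $v\in\mathcal Z$, and let $u$ be its last true major ancestor. We claim that the lucky slots on the path from $u$ to $v$ have total weight at least $\ell(u,v)$.

Let $j$ be the shallowest follower that accepts $v$. Let $v'$ be the last proper ancestor of $v$ in $\mathcal Z$, or $u$ if there is none. Every slot that $j$ matches on the path after $v'$ is lucky. Along this part of the path its counter gains $\ell(v',v)$ and ends at zero, so these slots weigh at least $\ell(v',v)$. Induction along the path proves the claim.

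Now fix any false major $v$, define $u$ as above, and let $X$ be the total lucky weight on its path. The slots on the path are disjoint in time. Hence
$$Ee^{7X}\le\prod_{v'}\big(1+De^{-25h_{v'}}\big)^{3D}\le e^{\ell(u,v)},$$
where $v'$ runs over the major messages of the path after $u$. Thus $P(v\in\mathcal Z)\le e^{-6\ell(u,v)}$.

There are at most $H$ choices of $u$. Also $h_v\le e^{\ell(u,v)}$ and $e^{-4\ell(u,v)}\le D^{-2}$. By (6),
$$E\sum_{v\in\mathcal Z}h_v\le H/D^2.\tag{13}$$

*Step 2: missed messages.* Call a slot of a true major message $v$ *bad* in either of two cases:

- at least $1/8$ of its rounds lie in windows of messages in $\mathcal Z$;
- on some link of the chain, at least $1/8$ of its signature steps have faults.

Slots of true messages are disjoint, so those of the first kind weigh at most $24D\sum_{v\in\mathcal Z}h_v$ in total. By Hoeffding's inequality, a slot is of the second kind with probability at most $De^{-6h_v}\le D^{-2}$. The expected total weight of bad slots is therefore at most $27H/D$.

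In a slot that is not bad, every follower whose predecessor is locked on $v$ matches. Let $\Phi(v)$ be the sum of the final counters of $v$ along the chain, and let $n_v$ be its number of bad slots.

Suppose that $v$ is missed. At the start of each slot there is a shallowest unlocked follower, and its predecessor is locked. Unless the slot is bad, this follower either becomes locked, which happens at most $D$ times, or lowers its counter by the full amount $h_v$. Therefore
$$\Phi(v)\le\Phi(v^-)+Dh_v-(3D-D-n_v)h_v=\Phi(v^-)-Dh_v+n_vh_v .$$
If $v$ is not missed, then $\Phi(v)=0\le\Phi(v^-)$. Summing along the true path and using $\Phi\ge0$ gives
$$E\sum_{v\text{ missed}}h_v\le27H/D^2.\tag{14}$$

*Step 3: the majority scheme.* We repeat the argument of [10], assuming that all followers take part. A cell of level $l$ is an aligned block of $4^l$ links and $3^l$ bit positions. Links beyond the end of the chain count as faultless. A cell of level 0 fails if it has a fault. A cell of level $l+1$ consists of three columns, each formed by four successive cells of level $l$. It fails if at least two columns contain a failing cell.

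By induction on $l$, if a cell does not fail and all bits entering its first link are equal, then every receiver in it obtains that value as the iterated majority. The failure probabilities are bounded by $\epsilon_l$, where $\epsilon_0=1/96$ and $\epsilon_{l+1}=48\epsilon_l^2$. So $\epsilon_b\le2^{-2^b}\le D^{-3}$. Hence all followers decide correctly outside an event of probability at most $D^{-2}$ that is determined by the faults.

*Step 4: conclusion.* The *period* of a true major message $u$ runs from the end of $I_u$ up to, but not including, the end of the next true major window. It is unbounded if there is no such window. Call $u$ *spoiled* if it is missed, or if the window of a message in $\mathcal Z$ ends in its period. Periods are disjoint, so by (13) and (14) the expected number of spoiled messages is at most $28H/D^2$.

If $u$ is not spoiled, all followers have anchor $u$ throughout the window of each relevant minor message with $v^-=u$. There are at most $\sqrt D$ such messages for each $u$, and each has $\ell_v+\log D\le\frac32\log D$. Minor messages therefore contribute at most
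$$\Big(\frac{28H}{D^2}+\frac H{D^2}\Big)\sqrt D\cdot\frac32\log D\le\frac{CH}D$$
to the expected sum in the lemma. Major messages have $\ell_v+\log D\le3h_v$, so they contribute at most $84H/D^2$.

Finally, each accepted major message $v$ causes at most $768Dh_v$ signature transmissions and at most $p\sqrt D\le CD$ polling transmissions. The root causes only the latter. By (13), the expected total is at most $CDH$. ∎

## Appendix D. Proof of Proposition 1

The upper bound follows from Theorem 3, since the class has $T+1$ elements. For the lower bound, it suffices to consider a protocol with worst-case error $J\le T^{1/4}$, because $T^{1/4}\ge cD\log T$. Label the leader by 0 and the followers by depth.

Let $a=F(-B-W)$. Either bit value has probability at least $a$ when the sender's state is in $[-W,W]$. Put $q=\lfloor\log T/(4\log(1/a))\rfloor$. Draw $t$ uniformly from $\{0,\dots,\lfloor T/2\rfloor\}$ and set $I_j=(t+(j-1)q,\,t+jq]$. For large $T$, the intervals $I_1,\dots,I_D$ lie in $[1,T]$.

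Run the system twice with the same seed and noises. Let $x$ be the states under $r_T$, which is zero up to time $T$, and let $x'$ be the states under $r_t$. For all $i,j$,
$$E\sum_{k\in I_j}x_i(k)^2\le2qT^{-3/4}.\tag{15}$$

Let $Z_j$ be the maximum of $\min\{W^2/4,\sum_{k\in I_j}x_j(k)^2\}$ over all strings that follower $j$ could receive in $I_j$, with its earlier bits as in the first run. Condition on $t$, the seed, those earlier bits and the trajectory $x_{j-1}$. The chain has no feedback, so each string has probability at least $a^q\ge T^{-1/4}$, unless $|x_{j-1}|>W$ somewhere in $I_j$. By (15),
$$EZ_j\le CqT^{-1/2}.$$

Let $G_j$ be the event that follower $j$ receives the same bits in both runs before $I_j$. The event $G_1$ always holds. On $G_j\cap\{Z_j<W^2/4\}$, the trajectories $x_j$ and $x_j'$ agree before $I_j$, and
$$\sum_{k\in I_j}|x_j(k)-x_j'(k)|\le2\sqrt{qZ_j}.$$
The noise on the next link is independent of these quantities and has bounded density. Hence $P(G_j\setminus G_{j+1})\le CqT^{-1/4}$.

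Since $D\le T^{1/8}$, for large $T$ the following hold together with probability at least $1/2$: the event $G_D$, the inequality $Z_D<W^2/4$, and, by (15), the bound $|x_D|\le W/2$ on $I_1\cup\dots\cup I_D$. In that case $|x_D'|\le W/2$ during $Dq$ steps at which $r_t=W$. Thus $J\ge DqW^2/8\ge cD\log T$. ∎
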